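\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}^s}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}

\begin{document}

\title{Mixtures of generalized Wendland functions, the size of their sets of radii, and their smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Porcu, Zastavnyi and Bevilacqua gain two derivatives at the origin by subtracting two dilates of the generalized Wendland function $h_{\mu,\nu}$. Their difference is positive definite on $\R^m$ for all pairs of support radii exactly when $\mu\ge n+3$, where $n=(m-1)/2+\nu$. We determine how far $\mu$ can be lowered by signed mixtures of dilates with radii in a compact subset of $(0,\infty)$. For $0<s\le1$, a nonzero positive definite mixture that gains $2r$ derivatives, with radii in a set of zero $s$-dimensional Hausdorff measure, exists if and only if $\mu\ge n+2r-s/2$.

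If $\theta=n+2r-\mu>0$, no finite sum of dilates qualifies, and we measure how close such sums can come. Let $\mu>2r$ and $\nu+r\ge1$, and confine the radii to a fixed, long enough interval $[1,A]$. For sums bounded in modulus by their value at the origin, the number of dilates needed to keep the spectral density nonnegative up to frequency $T$ has exact order $T^{2\theta}$, $T/\log T$ or $T$, according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. For $\theta<1/2$, the number needed for positive definiteness on all $q$-separated sets has exact order $q^{-2\theta}$.
\end{abstract}

\section{Introduction}

A compactly supported positive definite radial function gives the numerical analyst sparse interpolation matrices, and gives the geostatistician a covariance of finite range. Both need to control its smoothness at the origin. The standard model is the generalized Wendland function $h_{\mu,\nu}$ \cite{Askey,Wen,ZT}, a member of Buhmann's class \cite{Buh}. The parameter $\nu$ sets the smoothness, and the exponent $\mu$ must be large enough for the dimension.

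Let $\Phi_m$ be the class of continuous functions $f$ on $[0,\infty)$ with $f(\|\cdot\|)$ positive definite on $\R^m$, and put $n=(m-1)/2+\nu$. Porcu, Zastavnyi and Bevilacqua \cite{PZB} studied the difference
\begin{equation}\label{diff}
\beta_2^{2\nu-1}h_{\mu,\nu}(x/\beta_2)-\beta_1^{2\nu-1}h_{\mu,\nu}(x/\beta_1),
\end{equation}
in which the leading singular terms at the origin cancel. By their Theorem~2, it lies in $\Phi_m$ for all $\beta_2>\beta_1>0$ if and only if $\mu\ge n+3$. The same condition appears in the later work \cite{FPBK}. On the line, Al-Rashdan and Johnson \cite{AJ} showed that splines with several knots reach a given Sobolev regularity at a lower degree than Wendland's functions.

We ask how small $\mu$ can be when arbitrarily many dilates, with weights of either sign and radii in a compact subset of $(0,\infty)$, are combined to gain $2r$ derivatives. The answer depends on the size of the set of radii. On sets of zero Hausdorff measure $\Hs$, $0<s\le1$, the least exponent is exactly
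\[
n+2r-s/2 .
\]
It is attained by applying an $r$-th difference of type \eqref{diff} to a singular scale mixture of $h_{\mu,\nu}$ (Theorem~\ref{th1}). For radii in finitely many copies of a prescribed compact null set, a Fourier dimension takes the place of $s$ in the infimum (Theorem~\ref{th2}). Finite sums thus fail when $\mu<n+2r$. For $\mu>2r$ and $\nu+r\ge1$, Theorem~\ref{th3} counts the terms needed to postpone the failure to a given resolution.

Section~2 introduces the mixtures and states the problems. Section~3 contains the theorems and their proofs. Section~4 draws consequences for \eqref{diff} and for kernels of minimal degree, and compares them with earlier work.

\section{Mixtures of dilates. Statement of the problem}

\subsection{The mixtures and their relation to the difference operator}

Throughout, $m\in\N$, $r\in\Z_+$, $\nu>1/2$, $\mu>0$ and $\mu+\nu>1$. We set
\[
n=\tfrac{m-1}{2}+\nu,\qquad \alpha=2\nu-1+2r,\qquad \theta=n+2r-\mu ,
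\]
so that $m+\alpha=2n+2r$. We write $\br t=1+|t|$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

The function $h_{\mu,\nu}$ and its weighted dilates are given by
\[
k^{\mu,\nu}_\beta(x)=\beta^{2\nu-1}h_{\mu,\nu}(x/\beta)=\int_x^\beta(y^2-x^2)^{\nu-1}(1-y/\beta)^{\mu-1}\dd y,\qquad 0\le x<\beta,
\]
with $k^{\mu,\nu}_\beta(x)=0$ for $x\ge\beta$. They are continuous, and $h_{\mu,1}(x)=(1-x)_+^\mu/\mu$. For $\mu>2$, differentiation and one integration by parts give
\begin{equation}\label{der}
\partial_\beta k_\beta^{\mu,\nu}=\frac{(\mu-1)(\mu-2)}{2\nu\beta^3}\,k_\beta^{\mu-2,\nu+1}.
\end{equation}

Let $\M$ be the space of finite real measures with compact support in $(0,\infty)$. For $\sigma\in\M$ put
\[
f_\sigma(x)=\int k_\beta^{\mu,\nu}(x)\dd\sigma(\beta),\qquad \widehat\sigma(t)=\int e^{i\beta t}\dd\sigma(\beta).
\]
We say that $\sigma$ has \emph{order $r$} if $\int\beta^{-2j}\dd\sigma=0$ for $0\le j<r$. Thus \eqref{diff} is $f_\sigma$ for the measure $\sigma=\delta_{\beta_2}-\delta_{\beta_1}$, of order one.

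Fix any radii $0<b_0<\dots<b_r$ and define
\[
\Delta=\sum_{j=0}^r d_j\delta_{b_j},\qquad d_j=\prod_{k\ne j}(b_k^{-2}-b_j^{-2})^{-1}.
\]
Then $\int F(\beta^{-2})\dd\Delta$ is $(-1)^r$ times an $r$-th divided difference of $F$. For $\tau\in\M$, let $\Delta\circ\tau$ be the image of $\Delta\otimes\tau$ under multiplication. This measure has order $r$, and
\[
f_{\Delta\circ\tau}(x)=\sum_j d_jb_j^{2\nu-1}f_\tau(x/b_j).
\]
For $r=1$ this is, up to a positive factor, the operator of \cite{PZB} applied to $f_\tau$.

\begin{remark}\label{mono}
Let $\mu>2r$, $\nu+r\ge1$ and $\tau\ge0$. Apply \eqref{der} $r$ times in the variable $\beta^{-2}$. The Hermite--Genocchi formula for divided differences then shows that $f_{\Delta\circ\tau}$ is a positive mixture of the functions $k_\beta^{\mu-2r,\nu+r}$. Hence it is nonnegative and nonincreasing.
\end{remark}

\subsection{Fourier and Laplace transforms}

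By a formula of Zastavnyi and Trigub (\cite[Equation (44)]{ZT}; see \cite[Section 2.2]{PZB}), the Fourier transform of $h_{\mu,\nu}(\|\cdot\|)$ on $\R^m$, at radius $t$, is a positive multiple of $t^{-2n}G(t)$, where
\begin{equation}\label{lap}
\int_0^\infty e^{-xt}t^{\mu-1}G(t)\dd t=x^{-\mu}(1+x^2)^{-n},\qquad x>0.
\end{equation}
Up to the same factor, the spectral density of $f_\sigma$ is
\[
S_\sigma(t)=t^{-2n}\int G(\beta t)\dd\sigma(\beta).
\]
It is bounded and smooth on $[0,\infty)$, and $f_\sigma\in\Phi_m$ if and only if $S_\sigma\ge0$. We need the classical asymptotics of $G$ in a form that can be differentiated.

\begin{lemma}\label{rep}
There are $u,v\in C^\infty[0,\infty)$ such that
\[
G(t)=u(t^{-2})+t^{n-\mu}\Re\big(e^{it}v(1/t)\big),\qquad t>0 .
\]
Moreover $v(0)\ne0$, and $a_j:=u^{(j)}(0)/j!=\binom{-n}{j}/\Gamma(\mu-2j)$.
\end{lemma}

\begin{proof}
Invert \eqref{lap} along a vertical line, which is allowed since $\mu+2n>1$. Deform the line into three loops around the horizontal cuts running left from $0$ and $\pm i$. The loops at $\pm i$ give conjugate contributions. The substitutions $x=z/t$ and $x=i+z/t$ give the formula with
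\begin{align*}
u(y)&=\frac1{2\pi i}\int e^zz^{-\mu}(1+yz^2)^{-n}\dd z,\\
v(y)&=\frac1{\pi i}\int e^zz^{-n}(i+yz)^{-\mu}(2i+yz)^{-n}\dd z,
\end{align*}
both integrals being over a Hankel loop around $(-\infty,0]$. For $y$ in a compact subset of $[0,\infty)$, one thin loop keeps the three bracketed factors away from $(-\infty,0]$. We may therefore differentiate under the integral signs. Hankel's formula for $1/\Gamma$ gives $a_j$ and $|v(0)|=2^{1-n}/\Gamma(n)$.
\end{proof}

Write $u(y)=\sum_{j<r}a_jy^j+y^ru_r(y)$ and put
\[
U_t(\beta)=\beta^{-2r}u_r\big((\beta t)^{-2}\big),\qquad V_t(\beta)=\beta^{n-\mu}v\big((\beta t)^{-1}\big),\qquad V_\infty(\beta)=\beta^{n-\mu}v(0).
\]
For $t\ge1$, the functions $U_t$, $V_t$ and $t(V_t-V_\infty)$ stay in a bounded subset of $C^\infty(0,\infty)$. If
\begin{equation}\label{mom}
a_j\int\beta^{-2j}\dd\sigma=0,\qquad 0\le j<r,
\end{equation}
then Lemma~\ref{rep} yields
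\begin{equation}\label{split}
t^{m+\alpha}S_\sigma(t)=\int U_t\dd\sigma+t^\theta\Re\int e^{i\beta t}V_t(\beta)\dd\sigma(\beta).
\end{equation}
Every measure of order $r$ satisfies \eqref{mom}, and the converse holds when $\mu>2r$.

\begin{lemma}\label{smooth}
If $f_\sigma\in\Phi_m$, the following conditions are equivalent:
\begin{enumerate}
\item $\int_1^\infty t^{\gamma+m-1}S_\sigma(t)\dd t<\infty$ for every $\gamma<\alpha$.
\item This integral is finite for $\gamma=\alpha-2$.
\item Condition \eqref{mom} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth probability density $\chi$, supported in $(1/2,3)$ and positive on $[1,2]$. Suppose the equalities in \eqref{mom} hold for all indices below $j$. Use \eqref{split} with $j$ in place of $r$, and integrate the oscillating term repeatedly by parts in $t$. This gives
\[
\lim_{R\to\infty}\frac1R\int\chi(t/R)\,t^{2n+2j}S_\sigma(t)\dd t=a_j\int\beta^{-2j}\dd\sigma .
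\]
Under condition 2 the limit is zero for $j<r$, so 3 follows by induction on $j$. Under condition 3, the case $j=r$ gives $\int_R^{2R}S_\sigma=O(R^{1-m-\alpha})$, which implies 1. Finally, 1 contains 2.
\end{proof}

\subsection{Statement of the problem}

Call $\sigma\in\M$ \emph{$r$-admissible} if $\sigma\ne0$, $f_\sigma\in\Phi_m$, and the conditions of Lemma~\ref{smooth} hold. For $r=0$ those conditions are automatic. In general they add $2r$ spectral moments, and this is what we mean by gaining $2r$ derivatives. For $\nu\in\N$ they say precisely that the even extension of $f_\sigma$ is of class $C^{2\nu-2+2r}$ near the origin, whereas that of $h_{\mu,\nu}$ is of class $C^{2\nu-2}$.

\begin{problem}
For which $\mu$ can an $r$-admissible measure live on a small set of radii?
\end{problem}

For finite sums, fix $A>1$ and consider nonzero, finitely supported measures $\sigma$ of order $r$ on $[1,A]$.
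\begin{itemize}
\item $N_{\rm sp}(T)$ is the least number of atoms for which $|f_\sigma|\le f_\sigma(0)$ and $S_\sigma\ge0$ on $[0,T]$.
\item $N_{\rm sep}(q)$ is the least number of atoms for which $\big(f_\sigma(\|x_j-x_k\|)\big)_{j,k}$ is positive semidefinite for every finite $q$-separated set in $\R^m$, that is, whenever $\|x_j-x_k\|\ge q$ for $j\ne k$.
\end{itemize}

\begin{problem}
For $\theta>0$, how fast do these numbers grow as $T\to\infty$ and $q\to0$?
\end{problem}

\section{Structure of the solution}

\subsection{A necessary condition and a sufficient condition}

Positivity bounds the last term of \eqref{split} from one side. Since that term oscillates, it is then bounded from both sides.

\begin{prop}\label{nec}
Let $\theta>0$, $0<a<b$, $K\ge0$ and $1\le T\le\infty$. Let $\sigma\in\M$ be supported in $[a,b]$ and satisfy \eqref{mom}. Suppose that, for some $H>0$,
\[
|\widehat\sigma(t)|\le H\br t^K\quad(t\in\R),\qquad t^{m+\alpha}S_\sigma(t)\ge-H\quad(1\le t\le T).
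\]
Then, for each real $\psi\in C^\infty(0,\infty)$,
\[
|\widehat{\psi\sigma}(t)|\le CH\br t^{-\theta}\qquad\text{for }|t|\le cT,
\]
with $c,C$ independent of $\sigma$, $H$ and $T$.
\end{prop}

\begin{proof}
Take $H=1$. Say that a function $F$ on $\R$ has property $P(\gamma)$ if $\int_t^{t+1}|F|$ is at most $C\br t^K$ for all $t$, and at most $C\br t^{-\gamma}$ for $0\le t\le cT$. If $F$ has $P(\gamma)$ and $\kappa$ ranges over a bounded set of Schwartz functions, then, with a smaller $c$,
\begin{equation}\label{conv}
|F*\kappa(t)|\le C\br t^K\quad(t\in\R),\qquad |F*\kappa(t)|\le C\br t^{-\gamma}\quad(0\le t\le cT).
\end{equation}
Indeed, $|F*\kappa(t)|\le C_M\sum_{j\in\Z}\br j^{-M}\int_{t+j}^{t+j+1}|F|$ for every $M$. This gives the first bound. For the second, treat $|j|\le t/2$ and $|j|>t/2$ separately.

The function $\widehat\sigma$ has $P(-K)$. We claim that if it has $P(\gamma)$, then it has $P(\gamma')$ with $\gamma'=\min(\gamma+1,\theta)$.

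If $\psi$ ranges over a bounded subset of $C^\infty(0,\infty)$, then, after multiplying $\psi$ by a fixed cutoff, $\widehat{\psi\sigma}=\widehat\sigma*\kappa$ with $\kappa$ as above. So \eqref{conv} gives, for $1\le t\le cT$,
\[
\Big|\int U_t\dd\sigma\Big|\le C,\qquad \Big|\int e^{i\beta t}(V_t-V_\infty)\dd\sigma\Big|\le Ct^{-\gamma-1}.
\]
Put $Y(t)=\Re\int e^{i\beta t}V_\infty\dd\sigma$. Then $|Y|\le C\br t^K$ on $\R$, and \eqref{split} shows that $Y(t)\ge-Ct^{-\gamma'}$ for $1\le t\le cT$. Hence $Y^-=\max(-Y,0)$ has $P(\gamma')$.

Choose a Schwartz function $w\ge0$, with $w\ge1$ on $[-1,1]$, whose Fourier transform is supported in $(-a,a)$. Then $Y*w=0$. As $|Y|=Y+2Y^-$,
\[
\int_t^{t+1}|Y|\le(|Y|*w)(t)=2\,(Y^-*w)(t).
\]
By \eqref{conv}, $Y$ has $P(\gamma')$. Now take a Schwartz function $\kappa$ such that $\int\kappa(y)e^{-i\beta y}\dd y$ equals $2/V_\infty(\beta)$ on $[a,b]$ and vanishes on $[-b,-a]$. Then $\widehat\sigma=Y*\kappa$, and the claim follows from \eqref{conv}.

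After $\lceil K+\theta\rceil$ steps, $\widehat\sigma$ has $P(\theta)$. One more use of \eqref{conv} proves the assertion for $t\ge0$. Negative $t$ follow by conjugation.
\end{proof}

For the converse we perturb a smooth mixing density. Let $\lambda$ be a real measure of total mass one on $\T=\R/2\pi\Z$, with coefficients $c_l=c_l(\lambda)=\int e^{-il\beta}\dd\lambda$. We identify it with the periodic measure $\sum_lc_le^{il\beta}\dd\beta$ on $\R$, and put
\[
\omega(t)=\sum_{l\ne0}|c_l|\,\br{t-l}^{-3-|\theta|}.
\]

\begin{prop}\label{suf}
Let $\mu>2r$. There is a density $\rho\ge0$ in $C_c^\infty(0,\infty)$ such that $S_{\Delta\circ\rho}(t)\asymp\br t^{-m-\alpha}$ and, for every $\lambda$ as above, the measure $\sigma=\Delta\circ(\rho\lambda)$ satisfies
\begin{equation}\label{pert}
|S_\sigma(t)-S_{\Delta\circ\rho}(t)|\le C\br t^{-m-\alpha}\Big(\omega(0)+\br t^\theta\sum_j\omega(b_jt)\Big),\qquad t\ge0.
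\end{equation}
Moreover, there is $\epsilon_0>0$ with the following properties.
\begin{enumerate}
\item If $|c_l|\le\epsilon_0|l|^{-\theta}$ for all $l\ne0$, then $S_\sigma(t)\asymp\br t^{-m-\alpha}$ on $[0,\infty)$.
\item If $\lambda\ge0$, $L$ is large enough, and $|c_l|\le\epsilon_0|l|^{-\theta}$ for $0<|l|\le L$, then $S_\sigma>0$ on $[0,L/(2b_r)]$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $W(\beta,t)=\beta^{2n}S_\Delta(\beta t)$, so that $S_{\Delta\circ\tau}(t)=\int W(\beta,t)\dd\tau(\beta)$. By \eqref{split},
\begin{equation}\label{W}
t^{m+\alpha}W(\beta,t)=\sum_jd_j\Big[U_t(b_j\beta)+t^\theta\Re\big(e^{ib_j\beta t}V_t(b_j\beta)\big)\Big].
\end{equation}
By \eqref{lap} and the mean value theorem for divided differences,
\begin{equation}\label{matern}
\int_0^\infty W(\beta,t)\beta^{\mu-1}e^{-\beta}\dd\beta=\sum_jd_j(t^2+b_j^{-2})^{-n}\asymp\br t^{-m-\alpha}.
\end{equation}

We truncate this gamma weight. Fix an integer $k\ge|\theta|$. For $\psi\in C_c^\infty(1/2,2)$, integration by parts in \eqref{W} for $t\ge1$, and boundedness of $W$ for $t\le1$, give
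\[
\Big|\int W(\beta,t)\psi(\beta)\dd\beta\Big|\le C\|\psi\|_{C^k}\br t^{-m-\alpha}.
\]
Take $\chi\ge0$ in $C_c^\infty(1/2,2)$ with $\sum_{R\in2^{\Z}}\chi(\beta/R)=1$ for $\beta>0$. We have $W(Ry,t)=R^{2n}W(y,Rt)$ and $\br{Rt}\ge\min(1,R)\br t$. Therefore
\[
\Big|\int W(\beta,t)\chi(\beta/R)\beta^{\mu-1}e^{-\beta}\dd\beta\Big|\le Ce^{-R/4}\max(R^{\mu+2n},R^{\mu-2r})\,\br t^{-m-\alpha}.
\]
Since $\mu>2r$, these bounds are summable over $R\in2^{\Z}$. In view of \eqref{matern}, a large finite part of the sum $\sum_R\chi(\beta/R)\beta^{\mu-1}e^{-\beta}$ serves as $\rho$.

For $\psi$ in a bounded subset of $C_c^\infty(0,\infty)$,
\[
\Big|\int e^{i\beta y}\psi\dd\lambda-\int e^{i\beta y}\psi\dd\beta\Big|=\Big|\sum_{l\ne0}c_l\widehat\psi(y+l)\Big|\le C\omega(y).
\]
For $t\le1$, apply this with $y=0$ and $\psi=\rho W(\cdot,t)$. For $t\ge1$, apply it to each term of \eqref{W} multiplied by $\rho$, with $y=0$ or $y=b_jt$. This proves \eqref{pert}.

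Finally, $|l|^{-\theta}\le C\br t^{-\theta}\br{t-l}^{|\theta|}$ for $l\neq 0$. So in case 1, $\omega(t)\le C\epsilon_0\br t^{-\theta}$. In case 2 we also have $|c_l|\le1$ for all $l$, whence $\omega(t)\le C(\epsilon_0+L^{-2})\br t^{-\theta}$ for $0\le t\le L/2$. Both assertions follow from \eqref{pert}.
\end{proof}

\subsection{Thin measures with small Fourier coefficients}

We shall use three known facts.

\begin{enumerate}
\item[(A)] For every integer $B\ge2$ and prime $p$, there is a probability measure $\lambda_p$ on $\T$ with at most $p$ atoms such that $|c_l(\lambda_p)|\le(B-1)p^{-1/2}$ for $0<|l|\le p^B-2$. This is \cite[Lemma 1]{And}, a consequence of Katz's character sum estimate \cite{Katz}.

\item[(B)] There is $\kappa_m>0$ such that, for $q$-separated points $x_j\in\R^m$ and $R\ge\kappa_m/q$,
\[
\int_{\|\xi\|\le R}\Big|\sum_jz_je^{i\xi\cdot x_j}\Big|^2\dd\xi\asymp R^m\sum_j|z_j|^2,
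\]
with constants depending only on $m$. This is Ingham's inequality in several variables \cite{Kah}.

\item[(C)] An exponential sum $F(t)=\sum_{j=1}^Nz_je^{i\beta_jt}$ with real $\beta_j$ satisfies
\[
|F(0)|^2\le\frac NR\int_{-R}^R|F(t)|^2\dd t,\qquad R>0 .
\]
Inequalities of this kind are due to Borwein and Erd\'elyi \cite{BE}. To prove this one, take a basis $(e_j)$ of the sums with these frequencies that is orthonormal in $L^2[0,R]$. Choose $t_0\in[0,R]$ with $\sum_j|e_j(t_0)|^2\le N/R$, expand $F(\cdot-t_0)$ in this basis, and apply the Cauchy--Schwarz inequality at $t_0$.
\end{enumerate}

The next lemma adapts classical constructions. For $\gamma=1/2$, its first part goes back to Ivashev-Musatov \cite{IM}. The infinite product in the proof follows Kaufman \cite{Kau}.

\begin{lemma}\label{thin}
Let $\gamma,\epsilon>0$. Define $\Lambda_\gamma(L)$ to be $L^{2\gamma}$ if $\gamma<1/2$, $L/\log L$ if $\gamma=1/2$, and $L$ if $\gamma>1/2$.
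\begin{enumerate}
\item If $\gamma\le1/2$, some probability measure on $\T$ has $\mathcal H^{2\gamma}$-null support and satisfies $|c_l|\le\epsilon|l|^{-\gamma}$ for all $l\ne0$.
\item For every large integer $L$, some probability measure on $\T$ has at most $C_{\gamma,\epsilon}\Lambda_\gamma(L)$ atoms and satisfies $|c_l|\le\epsilon|l|^{-\gamma}$ for $0<|l|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat small $\epsilon$ and to obtain the bounds with $C_\gamma\epsilon$ in place of $\epsilon$. Fix an integer $B>2+1/\gamma$ in (A). Part 2 for $\gamma>1/2$ is settled by equal masses at $L+1$ equally spaced points. For $\gamma<1/2$ it is settled by $\lambda_p$, with $p$ a prime between $\epsilon^{-2}L^{2\gamma}$ and twice that number.

The other cases use an average over many scales. Let $\gamma\le1/2$ and let $J$ be a large integer. For $J\le k<2J$ choose a prime $p_k\in(2^k,2^{k+1})$, and define $w_k$ by $p_kw_k^{2\gamma}=(\epsilon J)^{-2}$. Given probability measures $\eta_k$ on $\T$, put
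\[
g=\frac1J\sum_k\lambda_{p_k}*\eta_k .
\]
Consider an $l\ne0$ such that
\begin{equation}\label{eta}
|c_l(\eta_k)|\le\min\{1,(w_k|l|)^{-1}\}\quad\text{for all }k.
\end{equation}
By (A), the indices $k$ with $|l|\le p_k^B-2$ contribute to $|c_l(g)|$ at most
\begin{equation}\label{geo}
B\epsilon|l|^{-\gamma}\sum_k\min\{(w_k|l|)^\gamma,(w_k|l|)^{\gamma-1}\}\le C_\gamma\epsilon|l|^{-\gamma},
\end{equation}
where we used $w_{k+2}\le w_k/2$.

\emph{Part 2 for $\gamma=1/2$.} Take $J=\lfloor\frac14\log_2L\rfloor$. Since $B\ge5$, we have $L\le p_k^B-2$ for all $k$ when $L$ is large. Let $\eta_k$ put equal masses at the points $\pi j/L$, $0\le j<\lceil Lw_k\rceil$. For $0<|l|\le L$ we have $|\sin(\pi l/2L)|\ge|l|/L$, so summing a geometric series gives \eqref{eta}. Thus \eqref{geo} bounds $|c_l(g)|$. The number of atoms of $g$ is at most
\[
\sum_kp_k(Lw_k+1)\le\frac{L}{\epsilon^2J}+2\sqrt L=O(L/\log L).
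\]

\emph{Part 1.} Let $\eta_k$ be the uniform distribution on $[0,2w_k]$, convolved with a smooth probability density supported in $[0,w_k]$. Then $g$ is smooth and \eqref{eta} holds for all $l\ne0$. The indices omitted in \eqref{geo} contribute at most
\[
|l|^{-\gamma}\max_kw_k^{-1}(p_k^B-1)^{-1/2}\le CJ^{1/\gamma}2^{-J}|l|^{-\gamma}.
\]
The support of $g$ is covered by intervals $I$ with
\[
\sum|I|^{2\gamma}\le\sum_kp_k(3w_k)^{2\gamma}\le3/(\epsilon^2J).
\]
Write $\|P\|_\gamma=\sup_l\br l^\gamma|c_l(P)|$. Taking $\epsilon$ small and then $J$ large, we find smooth functions $g\ge0$ for which both $\|g-1\|_\gamma$ and this covering sum are as small as we please.

Choose such functions $g_1,g_2,\dots$ successively, with covering sums tending to zero. Put $P_0=1$ and $P_j=P_{j-1}g_j$. Then
\[
\|P_j-P_{j-1}\|_\gamma\le\|g_j-1\|_\gamma\sum_l\br l^\gamma|c_l(P_{j-1})| .
\]
The last sum is finite, so we can arrange that the right side is at most $2^{-j}\epsilon$. The $P_j$ then converge weakly to a measure $\lambda\ge0$ with $\|\lambda-1\|_\gamma\le\epsilon$. Its support lies in that of every $g_j$, so it is $\mathcal H^{2\gamma}$-null. It remains to divide by $c_0(\lambda)\ge1-\epsilon$.
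\end{proof}

\subsection{The least exponent}

\begin{theorem}\label{th1}
Let $0<s\le1$. The following conditions are equivalent:
\begin{enumerate}
\item $\mu\ge n+2r-s/2$.
\item Some $r$-admissible measure is concentrated on an $\Hs$-null Borel set.
\item For every choice of $b_0<\dots<b_r$ there is a probability measure $\tau\in\M$, with $\Hs$-null support, such that $S_{\Delta\circ\tau}(t)\asymp(1+t^2)^{-n-r}$ on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. Then $\theta\le s/2$, and $\mu>2r$ because $n>1/2$. Take $\lambda$ from Lemma~\ref{thin}(1), with $\gamma=s/2$ and $\epsilon=\epsilon_0$. By Proposition~\ref{suf}(1), a positive multiple of $\rho\lambda$ satisfies 3. Next, 3 implies 2, since $\Delta\circ\tau$ lives on $r+1$ dilates of the support of $\tau$.

Now suppose that 1 fails, so $2\theta>s$, and let $\sigma$ be $r$-admissible. Proposition~\ref{nec}, with $K=0$ and $T=\infty$, gives $\widehat\sigma(t)=O(\br t^{-\theta})$. Hence $\sigma$ has no atoms, and
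\[
\int|\widehat\sigma(t)|^2|t|^{s-1}\dd t<\infty .
\]
We show by the usual energy argument that $\sigma$ vanishes on all $\Hs$-null Borel sets, so that 2 fails. If $s=1$, then $\sigma$ has an $L^2$ density and we are done.

Let $s<1$. By regularity it suffices to treat a compact $\Hs$-null set $Z$. Cover $Z$ by finitely many open intervals $I$ that meet it, with $\sum|I|^s<\epsilon$. Merging overlapping intervals does not increase this sum, so we may take them disjoint. Their union $O$ satisfies
\[
\int|\widehat{1_O}(t)|^2|t|^{1-s}\dd t=C\int_O\int_{\R\setminus O}|x-y|^{s-2}\dd y\dd x\le C\sum|I|^s .
\]
As $\sigma$ has no atoms, Parseval's formula applies to $1_O$ by mollification. The Cauchy--Schwarz inequality then gives $|\sigma(O)|\le C\sqrt\epsilon$. Since $O$ contains $Z$ and lies in its $\epsilon^{1/s}$-neighbourhood, letting $\epsilon\to0$ gives $\sigma(Z)=0$.
\end{proof}

Not every set of dimension $s$ lowers the exponent. For a nonempty compact set $E\subset\R$ of Lebesgue measure zero, let $d(E)$ be the supremum of those $s\ge0$ for which $E$ supports a nonzero real measure with Fourier transform $O(\br t^{-s/2})$. This is the Fourier dimension, with signed measures allowed. Plancherel's theorem gives $d(E)\le1$.

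\begin{theorem}\label{th2}
An $r$-admissible measure supported by finitely many affine copies of $E$ exists if $\mu>n+2r-d(E)/2$. None exists if $\mu<n+2r-d(E)/2$.
\end{theorem}

\begin{proof}
Multiplying a compactly supported measure by a smooth function preserves power decay of its Fourier transform. We use this twice.

In the first case $\mu>2r$, and $E$ supports a real measure $\tau\ne0$ with $\widehat\tau(t)=O(\br t^{-\gamma})$ for some $\gamma>\theta$. After multiplication by a polynomial, $\tau(E)=1$. For $Q\in\N$ consider the periodic measure $\lambda=\frac{2\pi}Q\sum_{k\in\Z}\tau(\cdot-2\pi k/Q)$. Then $c_l=\widehat\tau(-l)$ if $Q$ divides $l$, and $c_l=0$ otherwise. Thus $|c_l|\le CQ^{\theta-\gamma}|l|^{-\theta}$ for $l\ne0$, and Proposition~\ref{suf}(1) applies when $Q$ is large.

In the second case $2\theta>d(E)\ge0$. Suppose that the support of an $r$-admissible $\sigma$ is covered by copies $E_1,\dots,E_k$, with $k$ minimal. Some point of the support lies outside $E_2\cup\dots\cup E_k$. A smooth cutoff near that point gives a nonzero measure on $E_1$. By Proposition~\ref{nec} its transform is $O(\br t^{-\theta})$. Hence $d(E)\ge2\theta$, a contradiction.
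\end{proof}

\subsection{The least number of dilates}

\begin{theorem}\label{th3}
Let $2r<\mu<n+2r$ and $\nu+r\ge1$. For every large enough fixed $A$, the following hold as $T\to\infty$ and $q\to0$.
\begin{enumerate}
\item We have
\[
N_{\rm sp}(T)\asymp\Lambda_\theta(T)=\begin{cases}T^{2\theta},&\theta<1/2,\\ T/\log T,&\theta=1/2,\\ T,&\theta>1/2.\end{cases}
\]
\item If $\theta\le1/2$, then $c\,\Lambda_\theta(1/q)\le N_{\rm sep}(q)\le Cq^{-2\theta}$. In particular, $N_{\rm sep}(q)\asymp q^{-2\theta}$ when $\theta<1/2$.
\end{enumerate}
The lower bounds hold for every $A>1$.
\end{theorem}

\begin{proof}
Note that $\alpha\ge1$. The weights of $\sigma$ may be large and its atoms may cluster, so we first bound $\sigma$ in terms of $f_\sigma$.

\emph{Step 1: an a priori bound.} Let $K=\lceil\mu\rceil+\lceil\nu\rceil$. For $\sigma$ supported in $[1,A]$ and smooth $\psi$, we claim that
\begin{equation}\label{apriori}
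\Big|\int\psi\dd\sigma\Big|\le C\|\psi\|_{C^K[1/2,A]}\,\sup_{x\ge1/2}|f_\sigma(x)|.
\end{equation}
Using a fixed cutoff, assume that $\psi=0$ on $[0,1/2]$. By Fubini's theorem, the equation $\int\phi(x)k^{\mu,\nu}_\beta(x)\dd x=\psi(\beta)$ for an unknown $\phi$ reads
\[
\int_0^\beta(\beta-y)^{\mu-1}\int_0^y(y^2-x^2)^{\nu-1}\phi(x)\dd x\dd y=\beta^{\mu-1}\psi(\beta).
\]
These are two Riemann--Liouville integrals, the inner one in the variable $x^2$. On smooth functions vanishing near $0$, the integral $I^\gamma$ has the inverse $I^{\lceil\gamma\rceil-\gamma}\partial^{\lceil\gamma\rceil}$, which loses at most $\lceil\gamma\rceil$ derivatives. So there is a solution on $[0,A]$ that vanishes on $[0,1/2]$ and satisfies $\|\phi\|_\infty\le C\|\psi\|_{C^K}$. Since $\int\psi\dd\sigma=\int\phi f_\sigma$, the claim follows.

In both parts of the theorem, $|f_\sigma(x)|\le f_\sigma(0)$ for $x\ge1/2$. In part 2 this follows from two-point sets, once $q\le1/2$. As $\sigma\ne0$, \eqref{apriori} forces $f_\sigma(0)>0$. Normalize $f_\sigma(0)=1$. Then $|\widehat\sigma(t)|\le C\br t^K$.

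\emph{Step 2: the lower bound in part 1.} Let $\sigma$ have $N$ atoms and put $F(t)=\int e^{i\beta t}\beta^{2\nu-1}\dd\sigma$. Then $F(0)=1/h_{\mu,\nu}(0)$. Proposition~\ref{nec} gives $|F(t)|\le C\br t^{-\theta}$ for $|t|\le cT$. By (C),
\[
1\le\frac{CN}T\int_0^{T}\br t^{-2\theta}\dd t\le\frac{CN}{\Lambda_\theta(T)} .
\]

\emph{Step 3: the lower bound in part 2.} Put $T=\pi/q$. For $1\le y\le2$, the lattice $\frac{2\pi}{yT}\Z^m$ is $q$-separated, so $f_\sigma(\|\cdot\|)$ is positive definite on it. By \eqref{split}, $S_\sigma(t)=O(t^{-m-\alpha+\theta})$, and $\alpha>\theta$. Poisson's summation formula therefore applies and gives
\[
\sum_{k\in\Z^m}S_\sigma(\|\xi+yTk\|)\ge0,\qquad\xi\in\R^m .
\]
Let $\|\xi\|\le T/2$, and average over $y$ with a fixed probability density $\chi\in C_c^\infty(1,2)$.

For $k\ne0$ put $R=T\|k\|$ and $t(y)=\|\xi+yTk\|$. The function $t(y)/R$ takes values in $[1/2,5/2]$, its first derivative is at least $1/3$, and each of its derivatives is bounded uniformly in $\xi,k,T$. By \eqref{split}, the averaged $k$-th term is $\int\Psi_k\dd\sigma$, where
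\[
\Psi_k(\beta)=\int\chi(y)\,t(y)^{-m-\alpha}\Big[U_{t(y)}(\beta)+t(y)^\theta\Re\big(e^{i\beta t(y)}V_{t(y)}(\beta)\big)\Big]\dd y .
\]
In the oscillating part, each derivative in $\beta$ costs a factor $R$, while each integration by parts in $y$ gains a factor $R^{-1}$. Hence $\|\Psi_k\|_{C^K[1/2,A]}\le CR^{-m-\alpha}$. Using \eqref{apriori} and summing over $k\ne0$, we get
\[
S_\sigma(t)\ge-CT^{-m-\alpha},\qquad 0\le t\le T/2 .
\]
So Proposition~\ref{nec} applies on $[1,T/2]$, and the argument of Step 2 gives $N\ge c\Lambda_\theta(T)$.

\emph{Step 4: the upper bound in part 1.} We use $\sigma=\Delta\circ(\rho\lambda)$. It is supported in a fixed interval, and has at most a constant times as many atoms as $\lambda$ has in $\T$. A fixed dilation moves that interval into some $[1,A]$, and changes $T$ and $q$ only by a constant factor.

Take $\lambda$ from Lemma~\ref{thin}(2), with $\gamma=\theta$, $\epsilon=\epsilon_0$ and $L=\lceil2b_rT\rceil$. Proposition~\ref{suf}(2) gives $S_\sigma>0$ on $[0,T]$, and Remark~\ref{mono} gives $|f_\sigma|\le f_\sigma(0)$.

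\emph{Step 5: the upper bound in part 2.} Now take $\lambda=\lambda_p$ from (A), with $B>2+1/\theta$ and $p$ a prime between $(B/\epsilon)^2T^{2\theta}$ and twice that number. For large $T$,
\[
|c_l|\le\epsilon T^{-\theta}\br{l/T}^{1/4},\qquad l\ne0 .
\]
For $|l|\le p^B-2$ this follows from (A). For larger $|l|$ the right side exceeds one, because $2\theta B>1+4\theta$. Thus $\omega(t)\le C\epsilon T^{-\theta}\br{t/T}^{1/4}$. With $\epsilon$ small and fixed, \eqref{pert} gives
\[
S_\sigma(t)\ge c\br t^{-m-\alpha}\quad(t\le T),\qquad |S_\sigma(t)|\le Ct^{-m-\alpha}(t/T)^{3/4}\quad(t\ge T).
\]
Let the $x_j$ be $q$-separated, let $\sum|z_j|^2=1$, and suppose $T\ge R:=\kappa_m/q$. The quadratic form $\sum z_j\bar z_kf_\sigma(\|x_j-x_k\|)$ is a positive multiple of
\[
\int_{\R^m}S_\sigma(\|\xi\|)\Big|\sum_jz_je^{i\xi\cdot x_j}\Big|^2\dd\xi\ \ge\ cR^{-\alpha}-C\sum_{k\ge0}(2^kT)^{-\alpha}2^{3k/4}.
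\]
Here (B) was applied to the balls of radii $R$ and $2^{k+1}T$. The series is $O(T^{-\alpha})$ since $\alpha\ge1$. The form is therefore positive when $T$ is a large fixed multiple of $1/q$, and then $p=O(q^{-2\theta})$.
\end{proof}

\section{Connections with previous literature}

We first return to the question of \cite{PZB}, in which one function must work for all pairs of radii.

\begin{cor}\label{c1}
Let $\mu>2$ and $0<s\le1$. There is a nonzero $\sigma\in\M$, concentrated on an $\Hs$-null Borel set, such that
\[
\beta_2^{2\nu-1}f_\sigma(\cdot/\beta_2)-\beta_1^{2\nu-1}f_\sigma(\cdot/\beta_1)\in\Phi_m\qquad\text{for all }\beta_2>\beta_1>0,
\]
if and only if $\mu\ge n+3-s/2$.
\end{cor}

\begin{proof}
Let $g=\int k_\beta^{\mu-2,\nu+1}\beta^{-2}\dd\sigma$. By \eqref{der}, the derivative of $b^{2\nu-1}f_\sigma(x/b)$ in $b$ is a positive multiple of $b^{2\nu-2}g(x/b)$. Integrating in $b$, or passing to the limit in difference quotients, shows that the stated property is equivalent to $g\in\Phi_m$. Apply Theorem~\ref{th1} with $r=0$ and parameters $(\mu-2,\nu+1)$.
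\end{proof}

Letting $s\to0$, we see that for $\mu>2$ no finite or countable mixture improves the bound $n+3$ of \cite{PZB}, while singular mixtures improve it by exactly one half. Table~\ref{tab} collects the thresholds for a gain of two derivatives. The ternary Cantor set is a set of uniqueness for trigonometric series, so it has $d(E)=0$ and gives the same infimum as finite sets.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Construction & Infimum of $\mu$ & Source\\
\hline
All differences \eqref{diff} & $n+3$ & \cite{PZB}\\
All differences of an $\Hs$-null mixture ($\mu>2$) & $n+3-s/2$ & Cor.~\ref{c1}\\
One mixture with finitely many radii & $n+2$ & Thm.~\ref{th2}\\
One mixture on an $\Hs$-null set & $n+2-s/2$ & Thm.~\ref{th1}\\
One mixture on a Lebesgue null set & $n+3/2$ & Thm.~\ref{th1}\\
\hline
\end{tabular}
\caption{Exponents needed to gain two derivatives within $\Phi_m$.}\label{tab}
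\end{table}

Wendland's functions \cite{Wen} have the least degree, $\lfloor m/2\rfloor+3r+1$, among compactly supported $C^{2r}$ members of $\Phi_m$ with one polynomial piece. For $m=1$ and finitely many pieces, the least degree compatible with a Fourier transform $\asymp\br t^{-2-2r}$ is $2r+2$ \cite{AJ}. Both values can be lowered if the knots may form a null set.

\begin{cor}\label{c2}
Consider continuous, compactly supported functions $f$ on $[0,\infty)$ such that $f(\|\cdot\|)$ has Fourier transform $\asymp\br{\|\xi\|}^{-m-1-2r}$ on $\R^m$. Suppose that $f$ is a polynomial of degree at most $D$ on each component of $[0,\infty)\setminus E$, for some compact Lebesgue null set $E\subset(0,\infty)$. The least possible $D$ is $\lceil m/2\rceil+2r$.
\end{cor}

\begin{proof}
For existence, apply Theorem~\ref{th1} with $s=\nu=1$ and $\mu=\lceil m/2\rceil+2r$. The function $f_\sigma(x)=\mu^{-1}\int\beta(1-x/\beta)_+^\mu\dd\sigma$ is a polynomial on each gap of the support of $\sigma$.

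If $D<m/2+2r$, the decay of the transform puts $f(\|\cdot\|)$ in the Sobolev space $H^{D+1}(\R^m)$. Then the distribution $f^{(D+1)}$ is locally square integrable on $(0,\infty)$ and vanishes almost everywhere. So $f$ is a polynomial with compact support, hence zero, which is excluded.
\end{proof}

The simplest instance is the tent function in the plane, where $m=2$, $\mu=\nu=1$, $r=0$ and $\theta=1/2$. No nonzero finite combination of tents lies in $\Phi_2$. Yet $\Phi_2$ contains a nonzero, convex, compactly supported function that is linear near the origin and on every gap of a compact null set. Theorem~\ref{th3} describes the transition. If a nonzero combination of $N\ge2$ tents with radii in $[1,A]$ satisfies $|f|\le f(0)$, its planar Fourier transform is negative at some frequency below $CN\log N$. For large $A$ this order cannot be improved.

Several ideas used here have earlier sources. Gneiting \cite{Gn} showed that smoothness at the origin forces a member of $\Phi_m$ to be smoother still away from it. Proposition~\ref{nec} is a quantitative statement of this kind for mixtures, and its use of a nonnegative band-limited weight goes back to Wiener. The relation between Hausdorff dimension $s$ and Fourier decay of order $s/2$ is that of Salem sets \cite{Salem}. Weil's character sum bounds have recently been used to build such sets in \cite{LSX}.

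Two points are not settled here. Theorem~\ref{th2} does not decide the case of equality for a given set $E$. Also, the bounds for $N_{\rm sep}$ differ by a logarithm at $\theta=1/2$, and we have not determined its order for $\theta>1/2$.

\end{document}
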